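\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.9cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\boldsymbol\Delta}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\LD}{L_{\rm D}}
\newcommand{\UD}{U_{\rm D}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Confidence Intervals for Rating Systems from Log-CDF Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decisions based on star ratings require confidence intervals for the mean rating of an item and for contrasts between items. Nowak and T\'anczos derived intervals for one item from the inequalities of Sanov and Csisz\'ar. The deterministic benchmark is now Gaffke's interval, whose validity was proved in 2026. We prove an exact tail inequality for half-spaces in the coordinates given by the logarithm of the distribution function, and we show that no more convex coordinates are admissible. The inequality yields a deterministic interval for any linear combination of the means of any number of items, valid at all sample sizes. For one item it is always contained in Gaffke's interval and in the intervals of Nowak and T\'anczos. Each endpoint strictly improves on Gaffke's at every sample where a valid monotone bound can do so. We also determine the width to second order.
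\end{abstract}

\section{Introduction}\label{sec:intro}

Products, courses and contest entries are commonly scored on a scale with a few values, and then ranked by their average scores. Many items receive few ratings, so the confidence intervals behind such rankings should be valid at every sample size and as short as possible. Nowak and T\'anczos \cite{NT} showed that the geometry of the probability simplex helps. They intersected a region based on Csisz\'ar's inequality for half-spaces \cite{Csiszar} with a Sanov ball or a polytope, and reported the range of the mean over the intersection.

Gaffke's interval \cite{Gaffke,LMT} is shorter still. Its lower endpoint is obtained by adding one lowest rating to the sample, averaging with random Dirichlet weights, and taking a quantile. The interval is valid \cite{VT} and its width is optimal to first order \cite{Ming}. What remains to be gained is the cost of the added rating.

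This paper recovers part of that cost. We return to half-spaces, but draw them in the coordinates $-\log F$, where $F$ is the cumulative distribution function (CDF). In these coordinates we prove a tail inequality with no prefactor and no union bound, for any number of items and stars. The mean is a concave function of the new coordinates. The gap between this function and its tangent plane is a divergence between CDFs, and the inequality allows us to add this divergence to the Dirichlet average before taking the quantile.

\subsection{Motivating Examples}

Consider one item with $n$ five-star ratings, rescaled to $[0,1]$. The width of Gaffke's interval exceeds that of the normal approximation, which has no finite-sample guarantee, by $(1+o(1))/n$. For ratings distributed like the caption contest histogram $(365,308,294,67,27)$ reported in \cite{NT}, the excess of the new interval is about $0.75/n$. There is no sample on which the new interval is wider.

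Next consider deciding which of two products is better. Checking whether two separate intervals overlap adds the standard errors, where one should add the variances. With equal variances and sample sizes, this asymptotically doubles the number of ratings needed, even before a union bound. Our interval treats the difference of the means directly and has the correct variance. The same holds for an average over several groups of raters, or a contrast between two product lines.

\subsection{Related Work}

Gaffke \cite{Gaffke} conjectured the validity of his test, and Learned-Miller and Thomas \cite{LMT} studied the resulting interval. Vlassis and Thomas \cite{VT} proved the conjecture for independent observations with a common mean. Abraham \cite{Abraham} found it the shortest of the valid intervals in a numerical comparison on discrete data. Ming et al.\ \cite{Ming} proved that it is first-order efficient but inadmissible. For $n\geq3$ their explicit improvement caps the $p$-value at $1/40$ above one particular point and its permutations. Ours uses that the ratings of an item are identically distributed, and it applies at every confidence level and to typical samples.

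Other valid intervals for one bounded mean come from betting \cite{WSR,MTR} and from leave-one-out duality \cite{ZD}. Orabona \cite{Orabona} obtains exact coverage by external randomization. Our interval is a function of the histograms alone, and we do not claim that it is shorter than randomized ones. For small multinomial samples, optimal regions and bounds can be defined by enumerating outcomes \cite{MTN,LMB}. For the difference of two binary items, the Dirichlet interval that serves as our baseline is the melded interval of Fay, Proschan and Brittain \cite{FPB}, who supported its coverage numerically.

Our proof takes from \cite{VT} the idea of weighting a chain of outcomes by differences of probabilities for sums of exponentials, and of inserting a variable at a random position in the chain. Their theorem concerns independent variables, while the coefficients of our exponentials depend on ranks. The new step is an induction that handles this dependence (Lemma~\ref{lem:scan}). The sums themselves are Nelson--Aalen estimators \cite{Aalen} with exponential multipliers. After exponentiation they are the beta products of \cite{FBP}.

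Section~\ref{sec:setup} fixes notation and Section~\ref{sec:results} contains the results. Section~\ref{sec:comp} discusses computation and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Ratings take values $0=w_1<\dots<w_k=1$, and $\cS_k$ is the closed simplex of distributions on these values. There are $m\geq1$ items. Item $j$ receives $n_j\geq1$ i.i.d.\ ratings from $P_j\in\cS_k$, independently of the other items. Write $P=(P_1,\dots,P_m)$, let $\mu_j$ be the mean of $P_j$, and let $\hat P$ collect the empirical distributions. The target is
\[
\cF(P)=\sum_{j\in[m]}c_j\mu_j
\]
for given nonzero $c_j$. The setting of \cite{NT} is $m=1$, $c_1=1$.

Fix $\delta\in(0,1)$ and put $\alpha=\delta/2$. A lower bound $L$ is \emph{valid} if $\P(L>\cF(P))\leq\alpha$ for every $P$. We always define the upper bound for $\cF$ as minus the lower bound for $-\cF$, so only lower bounds need to be constructed. If $c_j<0$, we replace the ratings $x$ of item $j$ by $1-x$ and $c_j$ by $|c_j|$, which shifts $\cF$ by a known constant. No argument below requires the items to share an alphabet, so we may assume $c_j>0$.

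For $l\in[k-1]$ let
\[
F_{jl}=P_j(X\leq w_l),\qquad \Lambda_{jl}=-\log F_{jl},\qquad d_{jl}=c_j(w_{l+1}-w_l).
\]
Then $\cF(P)=\sum_{j,l}d_{jl}(1-F_{jl})$. Let $N_{jl}$ be the number of ratings of item $j$ that exceed $w_l$. With standard exponential variables $E_{ji}$, independent of each other and of the data, define
\begin{equation}\label{eq:T}
T_{jl}=\sum_{i=1}^{N_{jl}}\frac{E_{ji}}{n_j-i+1},\qquad B_{jl}=e^{-T_{jl}}.
\end{equation}
We write $\P^*$ for probability given the data, and $\cQ_\alpha(Y)=\inf\{t:\P^*(Y\leq t)\geq\alpha\}$. The exponentials only serve to define such probabilities and quantiles, which are deterministic functions of the data.

By R\'enyi's representation \cite{Renyi}, the partial sums in \eqref{eq:T} are distributed as the order statistics of $n_j$ standard exponentials. Hence $(B_{jl})_l$ is the CDF of a Dirichlet random distribution $P_j^-$, whose parameters are the observed counts with one extra count at $0$. Let $P_j^+$ be the analogue with the extra count at $1$. The \emph{Dirichlet interval} $[\LD,\UD]$ has lower endpoint
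\[
\LD=\cQ_\alpha(G),\qquad G=\cF(P^-)=\sum_{j,l}d_{jl}(1-B_{jl}),
\]
and upper endpoint $\UD=\cQ_{1-\alpha}(\cF(P^+))$. For $m=1$ it is Gaffke's interval.

\subsection{Contributions}

The Dirichlet bound compares a weighted sum of the $B_{jl}$ with the same sum of the $F_{jl}$. Theorem~\ref{thm:main} shows that the comparison can be made between $T_{jl}$ and $\Lambda_{jl}$. This is a stronger statement, and Proposition~\ref{prop:sharp} shows that it is the strongest obtainable by a change of scale.

Theorem~\ref{thm:linear} turns the inequality into a valid interval inside $[\LD,\UD]$, for every $m$, and identifies exactly the samples on which an endpoint moves. For one item, Proposition~\ref{prop:one} shows that no valid monotone bound can move it on the remaining samples. Proposition~\ref{prop:asymp} computes the gain. It ranges up to one half of the second-order term of the width.

\section{Results}\label{sec:results}

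We first state the tail inequality, and then apply it to linear functionals and to quantiles.

\subsection{Log-CDF half-spaces}

\begin{theorem}\label{thm:main}
Let $a_{jl}\geq0$ be nonrandom weights, with $a_{jl}=0$ whenever $F_{jl}=0$, and use the convention $0\cdot\infty=0$. Define
\[
p=\P^*\Big(\sum_{j,l}a_{jl}T_{jl}\leq\sum_{j,l}a_{jl}\Lambda_{jl}\Big).
\]
Then $\P(p\leq\alpha)\leq\alpha$ for all $\alpha\in(0,1)$, all $m$ and $k$, and all sample sizes $n_1,\dots,n_m$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It is elementary and does not use the validity of Gaffke's bound. The weights may depend on $P$. Thus any rule that assigns weights to candidate distributions gives a confidence region in $\cS_k^m$, consisting of the candidates with $p>\alpha$.

If only one weight is nonzero, $p$ is the exact binomial $p$-value, and equality holds at each of its attainable levels. So the right-hand side cannot be lowered. The choice of coordinates is also extremal.

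\begin{proposition}\label{prop:sharp}
Fix $\alpha\in(0,1)$ and a nondecreasing $C^2$ function $\varphi:[0,\infty)\to\R$. When all $F_{jl}>0$, let $p_\varphi$ be defined like $p$, with $\varphi(T_{jl})$ and $\varphi(\Lambda_{jl})$ in place of $T_{jl}$ and $\Lambda_{jl}$. If $\varphi$ is concave, then always $\P(p_\varphi\leq\alpha)\leq\alpha$. Otherwise, the supremum of $\P(p_\varphi\leq\alpha)$ over $m$, the sample sizes, the weights and $P$ equals $1$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Gaffke's bound corresponds to the strictly concave choice $\varphi(t)=1-e^{-t}$. This is the source of the slack that we now remove.

\subsection{Linear functionals}

For $q\geq0$ and $b>0$, let $I(q,b)=q\log(q/b)-q+b$ be the $I$-divergence. It is nonnegative and vanishes only at $q=b$. Let $\mathcal D$ be the compact set of arrays $q=(q_{jl})$ with $0\leq q_{j1}\leq\dots\leq q_{j,k-1}\leq1$, that is, of candidate CDFs. The new lower bound is
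\begin{equation}\label{eq:L}
L=\min_{q\in\mathcal D}\ \cQ_\alpha\big(Y(q)\big),\qquad Y(q)=G+\sum_{j,l}d_{jl}\,I(q_{jl},B_{jl}),
\end{equation}
and $U$ is the corresponding upper bound. The terms linear in $B_{jl}$ cancel, so
\begin{equation}\label{eq:Y}
Y(q)=\sum_{j,l}d_{jl}\big(q_{jl}T_{jl}+I(q_{jl},1)\big).
\end{equation}
Thus $Y(q)$ is a constant plus a nonnegative combination of exponentials. Its support is a point or a half-line, and its law is weakly continuous in $q$. Hence $\cQ_\alpha(Y(q))$ is continuous in $q$ and the minimum is attained.

Call a bound \emph{monotone} if it is a function of the histograms that does not decrease when a rating is raised.

\begin{theorem}\label{thm:linear}
For all $m$, $k$ and $n_1,\dots,n_m$ the following hold.
\begin{enumerate}
\item[(a)] $L$ is valid and monotone. In particular, $\P(L\leq\cF(P)\leq U)\geq1-\delta$ for every $P$.
\item[(b)] $[L,U]\subseteq[\LD,\UD]$ for every sample.
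\item[(c)] Let $\nu$ be the number of distinct nonzero ratings observed for an item, summed over the items. Then $L>\LD$ if and only if $\nu\geq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $q=F$, the true CDFs, and put $a_{jl}=d_{jl}F_{jl}$. By \eqref{eq:Y},
\[
Y(F)-\cF(P)=\sum_{j,l}a_{jl}T_{jl}-\sum_{j,l}a_{jl}\Lambda_{jl}.
\]
If $L>\cF(P)$, then $\cQ_\alpha(Y(F))>\cF(P)$, and so $p<\alpha$. By Theorem~\ref{thm:main} this has probability at most $\alpha$. Raising a rating can only increase the $N_{jl}$, hence the $T_{jl}$, hence every $Y(q)$.

(b) This follows from $Y(q)\geq G$, applied to $\cF$ and to $-\cF$.

(c) Suppose $\nu\geq2$. The Dirichlet masses of the observed nonzero values have a positive density on an open convex set $O\subset\R^\nu$. On $O$, the map $B$ is affine and injective, and $G$ is affine and nonconstant. So $\P^*(G\leq\LD)=\alpha$, and the slice $O\cap\{G=\LD\}$ has infinitely many points. Fix $q$. The continuous function $Y(q)-G$ vanishes only where $B=q$, so it is positive at some point of the slice. Near that point there is a nonempty open set on which $G<\LD<Y(q)$. Therefore $\P^*(Y(q)\leq\LD)<\alpha$, which gives $\cQ_\alpha(Y(q))>\LD$. Apply this to a minimizing $q$.

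If $\nu=0$, then $Y(q)=G=0$ for $q\equiv1$. If $\nu=1$, all nonzero $T_{jl}$ equal a single variable $T$. Let $q_{jl}=\exp(-\cQ_\alpha(T))$ in these coordinates and $q_{jl}=1$ in the others. Then $Y(q)$ and $G$ are continuous increasing functions of $T$ that agree at $T=\cQ_\alpha(T)$, so their $\alpha$-quantiles agree.
\end{proof}

For one item, the new interval is therefore strictly shorter than Gaffke's unless all ratings are equal or all lie in $\{0,1\}$. The next result shows that these exceptions are unavoidable, and it makes the comparison with \cite{NT}.

\begin{proposition}\label{prop:one}
Let $m=1$, $c_1=1$ and $n=n_1$.
\begin{enumerate}
\item[(a)] At a sample where $L=\LD$, every valid monotone bound $L'$ satisfies $L'\leq L$.
\item[(b)] For every sample, $[L,U]$ is contained in the Csisz\'ar--Sanov and Csisz\'ar--Polytope intervals of \cite{NT} at level $1-\delta$.
\end{enumerate}
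\end{proposition}

\begin{proof}
(a) By Theorem~\ref{thm:linear}(c), the sample consists of $N$ copies of some $x>0$ and $n-N$ zeros. If $N=0$, validity under the point mass at $0$ gives $L'\leq0=L$. Otherwise $L=xb$, where $\P({\rm Bin}(n,b)\geq N)=\alpha$. Suppose $L'>xb$ at this sample, and pick $b'\in(b,1)$ with $xb'<L'$. Let the ratings equal $x$ with probability $b'$ and $0$ otherwise. By monotonicity, $L'$ exceeds the mean with probability at least $\P({\rm Bin}(n,b')\geq N)>\alpha$, a contradiction.

(b) Gaffke's $p$-value is at most the nonparametric likelihood ratio \cite{Gaffke} (see \cite[eq.~(6)]{Ming} and \cite[eq.~(4)]{ZD}). That is, for $t>0$,
\[
\P^*(G\leq t)\leq\exp\big(-n\min\{\KL(\hat P,Q):Q\in\cS_k,\ \cF(Q)\leq t\}\big).
\]
Restricting $Q$ to $\cS_k$ loses nothing, since mass on unobserved values can be moved to $0$. Taking $t=\LD$ gives a $Q$ with $\cF(Q)\leq\LD$ and $\KL(\hat P,Q)\leq\log(2/\delta)/n$. If $\LD=0$, all ratings are zero and $Q=\hat P$ has these properties. The regions intersected in \cite{NT} all have larger KL thresholds. So $Q$ lies in the Sanov ball. It lies in the polytope by the data processing inequality, and in the Csisz\'ar region because $\hat P$ belongs to its own level set. Both lower endpoints of \cite{NT} are thus at most $\LD\leq L$. The upper endpoints follow by reflection.
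\end{proof}

The finite alphabet is only a convenience. An unobserved interior value produces two equal coordinates of $T$, and replacing the two coordinates of $q$ by their weighted average can only lower \eqref{eq:Y}. So $L$ depends only on the observed values, and is defined for all data in $[0,1]$. Rounding the data up to a grid of mesh $\epsilon$ and using monotonicity gives $\P(L>\cF(P)+\epsilon\sum_jc_j)\leq\alpha$. Letting $\epsilon\to0$ proves validity for arbitrary distributions on $[0,1]$.

\subsubsection{Asymptotic performance}

Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law. Let $\hat s^{\,2}=\sum_jc_j^2\hat\sigma_j^2/n_j$, where $\hat\sigma_j^2$ is the variance of $\hat P_j$. Let $\rho_{jl}$ be the correlation, under $P$, between $N_{jl}$ and the estimate $\cF(\hat P)$.

\begin{proposition}\label{prop:asymp}
Fix $m$, $k$, $\delta$, nonzero $c_j$ of any signs, and distributions $P_j$ with full support. Let $n\to\infty$ with each $n_j/n$ tending to a limit in $(0,\infty)$. Then, almost surely,
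\begin{align}
\UD-\LD&=2z_\alpha\hat s+\sum_j\frac{|c_j|}{n_j}+o(1/n),\label{eq:wD}\\
U-L&=2z_\alpha\hat s+\sum_j\frac{|c_j|}{n_j}\sum_l(w_{l+1}-w_l)\,\frac{1+\rho_{jl}^2}{2}+o(1/n).\label{eq:wL}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:asymp}. Expansions like \eqref{eq:wD} are classical for Dirichlet averages \cite{Weng}. The idea behind \eqref{eq:wL} is that the divergence in \eqref{eq:L} shifts the quantile by its conditional mean given $G=\LD$. Minimizing over $q$ removes the bias part of this mean, and leaves the fluctuations of $B$ that $G$ does not explain. Every $\rho_{jl}^2$ is below $1$, except in the case of a single binary item.

\subsection{Quantiles}

Suppose that the $m$ samples come from groups of raters with known population shares $\pi_j>0$. Let $x_0$ be the $\tau$-quantile of $\sum_j\pi_jP_j$, where $0<\tau<1$, and let $V^\pm$ be the $\tau$-quantile of $\sum_j\pi_jP_j^\pm$. Then
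\[
\P\big(\cQ_\alpha(V^-)\leq x_0\leq\cQ_{1-\alpha}(V^+)\big)\geq1-\delta .
\]
To see this, apply Theorem~\ref{thm:linear} with $c_j=\pi_j$ to binary ratings. If $\cQ_\alpha(V^-)>x_0$, then the ratings $\1\{X>x_0\}$ have $\LD>1-\tau\geq\cF(P)$. If $\cQ_{1-\alpha}(V^+)<x_0$, then the ratings $\1\{X\geq x_0\}$ have $\UD\leq1-\tau<\cF(P)$. Each event has probability at most $\alpha$. No union bound over stars or groups is needed. For $m=1$ this is the classical interval between two order statistics.

\section{Computational Methods and Comparisons}\label{sec:comp}

By \eqref{eq:Y}, evaluating the objective in \eqref{eq:L} requires a quantile of a weighted sum of independent exponentials, whose Laplace transform is explicit. We do not know that the objective is convex, so a local minimum is not a certified bound. However, $I(\cdot,1)$ decreases on $[0,1]$. On a box $q^-\leq q\leq q^+$ in the unit cube we therefore have
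\[
\cQ_\alpha(Y(q))\geq\cQ_\alpha\Big(\sum_{j,l}d_{jl}q^-_{jl}T_{jl}\Big)+\sum_{j,l}d_{jl}I(q^+_{jl},1).
\]
Cover $\mathcal D$ by boxes that meet it, take the smallest right-hand side, and report the larger of this number and $\LD$. The result lies in $[\LD,L]$, so it is valid, and it tends to $L$ as the boxes shrink. The search has dimension $m(k-1)$, and its worst-case cost is exponential in this dimension.

Table~\ref{tab} evaluates Proposition~\ref{prop:asymp} for some five-star distributions. The entries come from the formula. We have not run simulations.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
Distribution of each item & $m=1$ & $m=2$ & $m=10$\\ \hline
$(0.2,0.2,0.2,0.2,0.2)$ & 0.81 & 0.66 & 0.53\\
$(365,308,294,67,27)/1061$ & 0.75 & 0.62 & 0.52\\
$(0.01,0.01,0.96,0.01,0.01)$ & 0.72 & 0.61 & 0.52
\end{tabular}
\caption{Ratio of the second-order term in \eqref{eq:wL} to that in \eqref{eq:wD}, for equally spaced stars, equal sample sizes and equal $|c_j|$.\label{tab}}
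\end{table}

\section{Conclusion}\label{sec:conclusion}

Half-spaces in log-CDF coordinates satisfy an exact tail inequality for any number of rating histograms. For one item, the resulting interval lies inside Gaffke's and inside those of \cite{NT}. For several items it keeps finite-sample validity and has the normal width to first order. We do not claim that it is admissible. The correction in \eqref{eq:wL} still accumulates over items, so other bounds are preferable when the items far outnumber the ratings per item. An algorithm for \eqref{eq:L} that is polynomial in $m$ and $k$ would also be useful.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has three steps. We establish two identities for sums of exponentials, use them to prove an inequality for a finite selection scheme, and obtain the rating counts as a limit of such schemes.

Fix $\theta>0$. For a finite list $y=(b_1,b_2,\dots)$ of positive numbers, let $S_y=\sum_ib_iE_i$ with independent standard exponentials $E_i$, and let
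\[
\Psi(y)=\P(S_y\leq\theta),\qquad \Psi(\emptyset)=1.
\]
The function $\Psi$ is symmetric. It decreases when an entry is appended or increased.

\subsection{Sums of exponentials}

The following lemma is a version of the insertion step of \cite{VT}.

\begin{lemma}\label{lem:insert}
Let $y_0,\dots,y_K$ be lists, each obtained from the previous one by appending one entry. Let $0<u<u'$ and $\pi=u/u'$. Put $x_s=(y_s,u)$ and $z_s=(y_s,u')$, and set $\Psi(x_{K+1})=\Psi(z_{K+1})=0$. There are numbers $0\leq R_0\leq\dots\leq R_{K+1}\leq1$ such that, for $0\leq s\leq K$,
\begin{align}
(1-R_s)\Psi(y_s)+R_s\Psi(z_s)&=\Psi(x_s),\label{eq:id1}\\
R_{s+1}\big(\Psi(z_s)-\Psi(z_{s+1})\big)&=\pi\big(\Psi(x_s)-\Psi(x_{s+1})\big).\label{eq:id2}
\end{align}
\end{lemma}

\begin{proof}
For $c,t>0$ let
\[
g_c(y;t)=\E\big[e^{-(t-S_y)/c}\,\1\{S_y\leq t\}\big]>0 .
\]
Conditioning on $S_y$ shows that $g_c(y;\theta)=\Psi(y)-\Psi(y,c)$, and that $g_c(y;\cdot)/c$ is the density of $S_{(y,c)}$, continuous on $(0,\infty)$. Let $R(y;t)=g_u(y;t)/g_{u'}(y;t)\in(0,1]$, and define
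\[
R_s=R(y_s;\theta)\quad(s\leq K),\qquad
R_{K+1}=\frac{\int_0^\theta g_u(y_K;t)\,dt}{\int_0^\theta g_{u'}(y_K;t)\,dt}=\pi\,\frac{\Psi(x_K)}{\Psi(z_K)} .
\]
Identity \eqref{eq:id1} and the case $s=K$ of \eqref{eq:id2} are immediate. For $s<K$ write $y_{s+1}=(y_s,b)$. Computing the densities of $S_{z_{s+1}}$ and $S_{x_{s+1}}$ at $\theta$ in two ways gives
\[
\Psi(z_s)-\Psi(z_{s+1})=\frac b{u'}\,g_{u'}(y_{s+1};\theta),\qquad
\Psi(x_s)-\Psi(x_{s+1})=\frac bu\,g_u(y_{s+1};\theta).
\]
This proves \eqref{eq:id2}.

It remains to order the $R_s$. By convolution,
\[
g_c((y,b);t)=\frac{e^{-t/b}}b\int_0^te^{t'/b}g_c(y;t')\,dt' .
\]
So $R((y,b);t)$ is the average of $R(y;\cdot)$ over $(0,t]$ with the weight $e^{t'/b}g_{u'}(y;t')$, which does not depend on $t$. Such a running average of a nonincreasing function is nonincreasing, and is at least the function itself. The function $R(\emptyset;t)=e^{-t(1/u-1/u')}$ decreases. By induction on the length of $y$, every $R(y;\cdot)$ is nonincreasing and $R((y,b);\theta)\geq R(y;\theta)$. Finally, $R_{K+1}$ is an average of $R(y_K;\cdot)$ over $(0,\theta]$, so $R_K\leq R_{K+1}\leq1$.
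\end{proof}

\subsection{A selection scheme}

Consider finitely many \emph{sites}, arranged in $m$ ordered lines. Site $v$ has a fixed weight $A_v>0$ and a random height $H_v$. Line $j$ has thresholds $1\geq r_{j1}\geq r_{j2}\geq\dots>0$, as many as it has sites.

We \emph{scan} each line in order. If $i-1$ sites of line $j$ have been accepted when $v$ is reached, then $v$ is accepted if and only if $H_v\leq r_{ji}$. In that case the number $A_v/r_{ji}$ is appended to an output list $W$, which is shared by all lines.

\begin{lemma}\label{lem:scan}
If the heights are independent and uniform on $[0,1]$, then for every $\alpha\in(0,1)$,
\[
\Psi\big((A_v)_v\big)\ \P\big(\Psi(W)\leq\alpha\big)\leq\alpha .
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the finite set consisting of $1$ and all thresholds. The \emph{rank} of $\lambda\in\mathcal L$ is the number of elements of $\mathcal L$ that are at most $\lambda$.

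A \emph{configuration} $x$ is a subset of the sites, with a label $\lambda_v\in\mathcal L$ for each of them. Let $\Psi(x)$ be the value of $\Psi$ at the list $(A_v/\lambda_v)_{v\in x}$. Let $h(x)$ be the probability that $\Psi(W)\leq\alpha$ when only the sites of $x$ are scanned, with independent heights uniform on $[0,\lambda_v]$.

A \emph{chain} is a sequence of configurations $x_0,\dots,x_K$, with $K\geq0$, each obtained from the previous one by adding one labelled site and keeping the other labels. Its \emph{value} is
\[
\sum_{s=0}^KM_s\,h(x_s),\qquad M_s=\Psi(x_s)-\Psi(x_{s+1})\geq0,\qquad \Psi(x_{K+1}):=0 .
\]
We prove that every chain has value at most $\alpha$. The lemma is the case where $K=0$ and $x_0$ contains all sites with label $1$.

We use lexicographic induction, first on the sum of the ranks of the labels in $x_K$, and then on $K$. Call $x_0$ \emph{settled} if, for every $j$ and $i$, the $i$th site of $x_0$ on line $j$ has label at most $r_{ji}$. The empty configuration is settled.

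\medskip\noindent\emph{Case 1: $x_0$ is settled.} If $\Psi(x_0)\leq\alpha$, the value is at most $\sum_sM_s=\Psi(x_0)\leq\alpha$. Suppose $\Psi(x_0)>\alpha$. The scan of $x_0$ accepts every site, and each output $A_v/r_{ji}$ is at most $A_v/\lambda_v$. Hence $\Psi(W)\geq\Psi(x_0)>\alpha$ and $h(x_0)=0$. If $K=0$, the value is zero. Otherwise it equals the value of $x_1,\dots,x_K$, which is at most $\alpha$ by induction.

\medskip\noindent\emph{Case 2: $x_0$ is not settled.} Choose a line $j$ on which the condition fails, and the first index $i$ at which it does. Let $v$ be the $i$th site of $x_0$ on this line, and put $r=r_{ji}<\lambda_v$.

We claim that in the scan of any $x_s$, at least $i-1$ sites of line $j$ are accepted before $v$ is reached. Indeed, let $i'<i$, and suppose that at least $i'-1$ sites have been accepted when the $i'$th site of $x_0$ is reached. If exactly $i'-1$ have been accepted, this site faces the threshold $r_{ji'}$. That threshold is at least its label, so the site is accepted. In either case at least $i'$ sites have been accepted afterwards, and the claim follows by induction on $i'$.

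The thresholds are nonincreasing, so in every $x_s$ the site $v$ faces a threshold of at most $r$. If $H_v>r$, it is rejected and has no effect on $W$. Let $y_s$ be $x_s$ with $v$ deleted, and let $z_s$ be $x_s$ with the label of $v$ lowered to $r$. Conditioning on whether $H_v\leq r$ gives
\begin{equation}\label{eq:h}
h(x_s)=(1-\pi)h(y_s)+\pi h(z_s),\qquad \pi=r/\lambda_v,\qquad 0\leq s\leq K.
\end{equation}

Apply Lemma~\ref{lem:insert} with $u=A_v/\lambda_v$ and $u'=A_v/r$, so that $u/u'=\pi$. Let $J\in\{0,\dots,K+1,\infty\}$ be random with $\P(J\leq s)=R_s$ for $s\leq K+1$. Form the random chain
\[
\begin{array}{ll}
z_0,\dots,z_K&\text{if }J=0,\\
y_0,\dots,y_{J-1},z_{J-1},\dots,z_K\quad&\text{if }1\leq J\leq K+1,\\
y_0,\dots,y_K&\text{if }J=\infty .
\end{array}
\]
It ends in $y_K$ or $z_K$, and both have a smaller rank sum than $x_K$. By induction its value is at most $\alpha$.

We compute its expected value. The configuration $z_s$ occurs exactly when $J\leq s+1$, and its coefficient is then $\Psi(z_s)-\Psi(z_{s+1})$. By \eqref{eq:id2}, its expected coefficient is $\pi M_s$. Next, the coefficients of all configurations with index at least $s$ telescope to $\Psi(z_s)$ if $J\leq s$, and to $\Psi(y_s)$ otherwise. By \eqref{eq:id1}, this sum has expectation $\Psi(x_s)$. Hence the expected coefficients of $y_s$ and $z_s$ add up to $M_s$, and that of $y_s$ is $(1-\pi)M_s$. By \eqref{eq:h}, the expected value of the random chain equals the value of the original chain, which is therefore at most $\alpha$.
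\end{proof}

\subsection{Passing to the limit}

Only pairs $(j,l)$ with $a_{jl}>0$ matter, and for these $\Lambda_{jl}<\infty$. Let
\[
\theta_0=\sum_{j,l}a_{jl}\Lambda_{jl},\qquad p(\theta)=\P^*\Big(\sum_{j,l}a_{jl}T_{jl}\leq\theta\Big),\qquad A_j(t)=\sum_la_{jl}\1\{t\leq\Lambda_{jl}\}.
\]
Fix $\theta>\theta_0$ and $0<\epsilon\leq1/\max_jn_j$. The sites of line $j$ are the times $t\in\{\epsilon,2\epsilon,\dots\}$ with $A_j(t)>0$, and their weights are $\epsilon A_j(t)$. The thresholds are $r_{ji}=\epsilon(n_j-i+1)$ for $i\leq n_j$, and $r_{ji}=\epsilon^2$ for $i>n_j$. The variable $\sum_vA_vE_v$ has mean $\sum_{j,l}a_{jl}\epsilon\lfloor\Lambda_{jl}/\epsilon\rfloor\leq\theta_0$ and variance $O(\epsilon)$. So $\Psi((A_v)_v)\to1$ as $\epsilon\to0$.

Let $t_{j1}<t_{j2}<\dots$ be the accepted times on line $j$, and let $N^\epsilon_{jl}$ count those that are at most $\Lambda_{jl}$. If each line $j$ has at most $n_j$ acceptances, then given the scan, $S_W$ has the law of
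\[
\sum_{j,i}\frac{A_j(t_{ji})}{n_j-i+1}E_{ji}=\sum_{j,l}a_{jl}\sum_{i\leq N^\epsilon_{jl}}\frac{E_{ji}}{n_j-i+1}.
\]
In that case $\Psi(W)$ is the same function of the counts $N^\epsilon_{jl}$ as $p(\theta)$ is of the counts $N_{jl}$.

To find the limit of the counts, continue each scan over all positive multiples of $\epsilon$. The gaps between acceptances are independent, and the $i$th is $\epsilon$ times a geometric variable with success probability $r_{ji}$. For $i\leq n_j$ it converges in law to an exponential variable with rate $n_j-i+1$, and for $i=n_j+1$ it tends to infinity in probability. By R\'enyi's representation, the first $n_j$ accepted times converge in law to the order statistics of $n_j$ independent standard exponentials.

If $\xi$ is standard exponential, the nested events $\{\xi\leq\Lambda_{jl}\}$ have probabilities $1-F_{jl}$. They therefore have the same joint law as the events $\{X>w_l\}$ under $P_j$. Hence $(N^\epsilon_{jl})$ converges in law to $(N_{jl})$. The counts are integers, so $\P(\Psi(W)\leq\alpha')\to\P(p(\theta)\leq\alpha')$ for every $\alpha'$. Lemma~\ref{lem:scan} now gives
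\[
\P(p(\theta)\leq\alpha')\leq\alpha'\qquad\text{for all }\theta>\theta_0\text{ and }\alpha'\in(0,1).
\]
There are finitely many possible samples, and $p(\cdot)$ is right-continuous for each. Given $\alpha'\in(\alpha,1)$, we can thus choose $\theta>\theta_0$ such that $p(\theta_0)\leq\alpha$ implies $p(\theta)\leq\alpha'$. So $\P(p\leq\alpha)\leq\alpha'$, and we let $\alpha'\downarrow\alpha$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

If $\varphi$ is concave, then $\varphi(T_{jl})-\varphi(\Lambda_{jl})\leq\varphi'(\Lambda_{jl})(T_{jl}-\Lambda_{jl})$. So $p_\varphi$ is at least the $p$ of Theorem~\ref{thm:main} for the nonnegative weights $a_{jl}\varphi'(\Lambda_{jl})$.

Otherwise $\varphi''(\Lambda)>0$ for some $\Lambda>0$. Taylor's formula near $\Lambda$, together with $\varphi\geq\varphi(0)$ elsewhere, gives constants $c,C>0$ such that
\begin{equation}\label{eq:taylor}
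\varphi(t)\geq\varphi(\Lambda)+\varphi'(\Lambda)(t-\Lambda)+c(t-\Lambda)^2-C(t-\Lambda)^4\qquad\text{for all }t\geq0.
\end{equation}
Take a binary item with $n$ ratings and $F=e^{-\Lambda}$. Let $N$ and $T$ be as in \eqref{eq:T}, and take expectations over both the data and the exponentials.

The count $N$ is the state at time $\Lambda$ of a birth process with successive rates $n,n-1,\dots,1$. Until the last birth, the compensator of $\sum_{i\leq N}1/(n-i+1)$ grows at unit rate. Hence
\[
\E T=\Lambda-\int_0^\Lambda(1-e^{-t})^n\,dt=\Lambda-O(n^{-2}).
\]
Also $\E(T-\Lambda)^2\geq\E\Var(T\mid N)\geq\E N/n^2=(1-F)/n$.

On the event $N\leq n(1-F/2)$, the conditional mean of $T$ is $-\log(1-N/n)+O(1/n)$, and its conditional fourth central moment is $O(n^{-2})$. The complementary event has exponentially small probability, and always $\E(T^4\mid N)=O(n^4)$. Since $\E(N/n-1+F)^4=O(n^{-2})$, we get $\E(T-\Lambda)^4=O(n^{-2})$. By \eqref{eq:taylor}, $\E\varphi(T)>\varphi(\Lambda)$ for some large $n$.

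Fix this $n$, and take $m$ independent copies of the item with unit weights. By the law of large numbers, $\E p_\varphi=\P(\sum_j\varphi(T_{j1})\leq m\varphi(\Lambda))\to0$ as $m\to\infty$. Markov's inequality gives $\P(p_\varphi\leq\alpha)\to1$. \qed

\section{Proof of Proposition~\ref{prop:asymp}}\label{app:asymp}

Both formulas are invariant under reflecting an item, so assume $c_j>0$. We fix a sequence of samples with $\hat P\to P$, which holds almost surely. Write $\hat p_{ji}$, $\hat F_{jl}$ and $\hat\mu_j$ for the empirical frequencies, CDFs and means. Constants $c,C>0$ may change from line to line, and $n$ is large.

\paragraph{The Dirichlet density.} Let $Z_{jl}=\sqrt n(B_{jl}-\hat F_{jl})$ and
\[
S=\sqrt n\big(G-\cF(\hat P)\big)=-\sum_{j,l}d_{jl}Z_{jl}.
\]
For a value $z$ of $Z$, put $x_{ji}=z_{ji}-z_{j,i-1}$, with $z_{j0}=z_{jk}=0$. The density $f_n$ of $Z$ is log-concave, and on its support it is proportional to
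\[
\prod_{j,i}\Big(1+\frac{x_{ji}}{\sqrt n\,\hat p_{ji}}\Big)^{n_j\hat p_{ji}+\1\{i=1\}-1}.
\]
Expand the logarithm and use $\sum_ix_{ji}=0$. The product converges locally uniformly to a multiple of a nondegenerate centered Gaussian density $f$. By log-concavity it is then at most $Ce^{-c|z|}$ everywhere. Hence $f_n\to f$ locally uniformly and
\begin{equation}\label{eq:tail}
f_n(z)\leq Ce^{-c|z|}.
\end{equation}
Keeping one more term gives, for $|z|\leq n^{1/8}$,
\begin{equation}\label{eq:dens}
f_n(z)=\gamma_n(z)\Big(1+\frac1{\sqrt n}\Big(\chi_n(z)+\sum_j\frac{x_{j1}}{\hat p_{j1}}\Big)+O\Big(\frac{1+|z|^6}n\Big)\Big).
\end{equation}
Here $\gamma_n$ is the centered Gaussian density with independent items and covariances $(n/n_j)\hat F_{jl}(1-\hat F_{jl'})$ for $l\leq l'$, and
\[
\chi_n(z)=\sum_{j,i}\Big(\frac{n_j\,x_{ji}^3}{3n\,\hat p_{ji}^{\,2}}-\frac{x_{ji}}{\hat p_{ji}}\Big).
\]
The $n^{-1/2}$ term is odd, so it does not affect the normalizing constant. For $P^+$ the same expansion holds with $x_{jk}/\hat p_{jk}$ in place of $x_{j1}/\hat p_{j1}$.

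\paragraph{Proof of \eqref{eq:wD}.} Under $\gamma_n$, the variable $S$ is normal with variance $\sigma_n^2=n\hat s^{\,2}$. Denote its density by $\psi_n$. Its covariance with $\sum_jx_{j1}/\hat p_{j1}$ is $\beta^-=-\sum_j(n/n_j)c_j\hat\mu_j$. Integrating \eqref{eq:dens} and using \eqref{eq:tail} gives, uniformly in $s$,
\[
\P^*(S\leq s)=\int_{-\infty}^s\psi_n+\frac{e_n(s)-\beta^-\psi_n(s)}{\sqrt n}+O(1/n),\qquad e_n(s)=\int_{S\leq s}\chi_n\gamma_n .
\]
The function $e_n$ is even because $\chi_n$ is odd. For $P^+$, replace $\beta^-$ by $\beta^+=\sum_j(n/n_j)c_j(1-\hat\mu_j)$. The two rescaled endpoints are therefore
\[
\pm z_\alpha\sigma_n+\frac1{\sqrt n}\Big(\beta^\pm-\frac{e_n(z_\alpha\sigma_n)}{\psi_n(z_\alpha\sigma_n)}\Big)+O(1/n).
\]
Subtracting and dividing by $\sqrt n$ proves \eqref{eq:wD}.

\paragraph{Proof of \eqref{eq:wL}.} Below, conditional moments refer to the limit density $f$, under which $S$ has density $\psi$. We show that
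\begin{equation}\label{eq:gain}
n(L-\LD)\to\kappa:=\sum_{j,l}d_{jl}\frac{\Var(Z_{jl}\mid S)}{2F_{jl}} .
\end{equation}
Let $s_n=\cQ_\alpha(S)$, which converges to some $s_*$. Consider $q_n\in\mathcal D$ such that each coordinate of $\sqrt n(q_n-\hat F)$ converges to some $v_{jl}\in[-\infty,\infty]$. Then, locally uniformly in $z$,
\[
H_n(z):=n\sum_{j,l}d_{jl}\,I\big(q_{n,jl},\hat F_{jl}+z_{jl}/\sqrt n\big)\ \longrightarrow\ H(z):=\sum_{j,l}d_{jl}\frac{(z_{jl}-v_{jl})^2}{2F_{jl}} .
\]
For finite $v_{jl}$ this is Taylor's formula. For infinite $v_{jl}$ it follows from $I(q,b)\geq(\sqrt q-\sqrt b)^2$. Note that $\E(H\mid S=s_*)\geq\kappa$, with equality for $v=\E(Z\mid S=s_*)$.

Choose fixed linear coordinates $(s,y)$ whose first coordinate is $S$, and regard $f_n$ and $f$ as densities in these coordinates. For real $t$, the substitution $s=s_n+r/\sqrt n$ gives
\begin{equation}\label{eq:int}
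\sqrt n\,\Big(\P^*\big(Y(q_n)\leq\LD+t/n\big)-\alpha\Big)
=\iint\big(\1\{r+H_n\leq t\}-\1\{r\leq0\}\big)\,f_n\,dr\,dy,
\end{equation}
where $H_n$ and $f_n$ are evaluated at $(s_n+r/\sqrt n,y)$. The integrand converges almost everywhere, and its limit has integral
\begin{equation}\label{eq:lim}
\psi(s_*)\big(t-\E(H\mid S=s_*)\big).
\end{equation}

For the lower bound in \eqref{eq:gain}, let $q_n$ attain the minimum in \eqref{eq:L}, and let $t<\kappa$. Every subsequence has a further subsequence along which the $v_{jl}$ exist. Since $H_n\geq0$, the integrand is at most $\1\{0<r\leq t\}\,Ce^{-c|y|}$. By the reverse Fatou lemma, the limit superior of \eqref{eq:int} is at most \eqref{eq:lim}, which is negative. So $L>\LD+t/n$ for all large $n$.

For the upper bound, take $v=\E(Z\mid S=s_*)$ and $q_n=\hat F+v/\sqrt n$, which lies in $\mathcal D$ for large $n$. Let $t>\kappa$. By \eqref{eq:tail}, the region $|z|>n^{1/8}$ contributes $o(1)$ to \eqref{eq:int}. Elsewhere $H_n\leq C(1+|z|^2)\leq Cn^{1/4}$. The integrand vanishes unless $|r|\leq|t|+H_n$. This forces $s$ to be bounded, and hence $|r|\leq C(1+|y|^2)$. By \eqref{eq:tail} and dominated convergence, \eqref{eq:int} tends to $\psi(s_*)(t-\kappa)>0$. So $L\leq\LD+t/n$ for all large $n$, and \eqref{eq:gain} is proved.

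Finally, $\Var(Z_{jl}\mid S)$ is the limit of $(n/n_j)F_{jl}(1-F_{jl})(1-\rho_{jl}^2)$. Thus \eqref{eq:gain} and its reflection give
\[
L-\LD=\sum_{j,l}\frac{d_{jl}(1-F_{jl})(1-\rho_{jl}^2)}{2n_j}+o(1/n),\qquad
\UD-U=\sum_{j,l}\frac{d_{jl}F_{jl}(1-\rho_{jl}^2)}{2n_j}+o(1/n).
\]
Subtracting both from \eqref{eq:wD} and using $\sum_ld_{jl}=c_j$ yields \eqref{eq:wL}. \qed

\end{document}
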